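\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tP}{\widetilde\Phi}
\newcommand{\Nmb}{N_{\mathrm{mb}}}
\newcommand{\Bo}{\mathcal B^{(1)}}
\newcommand{\Bt}{\mathcal B^{(2)}}

\title{A Short Convergence Proof for Optimization with Network Distribution Dynamics\\ via Decoupled Tracking and Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network with decision-dependent distributions, every gradient step moves the steady state that the sampled states are approaching. Cai, He, Muehlebach, and D\"orfler proved that their distributed network-aware decision-response (D-NAD) algorithm nevertheless attains $\mathcal O(1/\sqrt T)$ stationarity, up to two Jacobian approximation errors. Their proof solves coupled estimates for the gradient norm, the size of the updates, and the tracking error. We give a short, self-contained proof under the same assumptions. One of these assumptions bounds the steady-state gradient, so the tracking error can be bounded first, without reference to optimization progress. A single descent inequality then finishes the proof. The argument covers every step-size constant and yields an explicit error floor, which a scalar example attains.
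\end{abstract}

\section{Introduction}

Prices, recommendations, and classifiers change the populations on which they are later evaluated~\cite{perdomo}. When the population responds gradually, the decision-maker samples a transient distribution, although performance is measured at steady state~\cite{he}. In a network there is a further obstacle: the exact gradient involves the Jacobian of the entire system, which no single agent knows.

The D-NAD algorithm of Cai et al.~\cite{cai} deals with both obstacles, and their main result~\cite[Theorem~3]{cai} is a finite-time stationarity bound. The difficulty in its proof is a circular dependence. Descent requires a small tracking error, a small tracking error requires small updates, and the updates are estimated through the gradient norm that one set out to bound. We show that the last link is unnecessary.

\subsection{Related Work}

The closest analyses are the proof in~\cite{cai} and its centralized predecessor~\cite{he}. Both estimate the tracking error and the stationarity measure jointly. In~\cite{cai}, a lemma first transfers the variance assumption from the centralized gradient to the distributed one. A squared tracking recursion and a second-moment estimate are then solved together, and the outcome is absorbed into the descent inequality, under two step-size restrictions. We keep the elementary one-step estimates of~\cite{cai}, which we prove again, and replace the argument that combines them.

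Similar couplings occur in bilevel optimization. Chen et al.~\cite{chen} use a Lyapunov function that adds a weighted squared tracking error to the objective, and choose the step sizes so that the coupling terms cancel. Bounded stochastic gradients are known to simplify closed-loop analyses~\cite[Section~4]{liwai}, but they are not assumed in~\cite{cai}. The nearest precedent for our argument is due to Hong et al.~\cite[Eq.~(14)]{hong}, who bound the second moment of an update by the tracking error and the supremum of the true gradient. They assume that this supremum is finite. We observe that the hypotheses of~\cite{cai} already make it finite, and that this separates tracking from descent.

Our remaining tools are standard. Norms of whole sequences are familiar from small-gain proofs in distributed optimization~\cite{nedic}. The descent step is that of nonconvex stochastic gradient descent~\cite{ghadimi}, and the error floor caused by a biased gradient is studied in~\cite{ajalloeian}.

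\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Theorem~3]{cai} in two consecutive steps. The first bounds the tracking error by the triangle inequality, and the second applies the descent inequality once. No variance lemma for D-NAD, squared tracking recursion, or Lyapunov function is needed, and the second step never feeds back into the first.
\item The same proof allows $\eta=\eta_0/\sqrt T$ for every $\eta_0>0$. It also lowers the coefficient of the approximation errors from at least $16C_0$ in \cite[(A.23)]{cai} to $2C_0$, with $C_0$ defined below.
\end{itemize}

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:alg} states the algorithm and the guarantee. Section~\ref{sec:case} examines the error floor on an example, and Section~\ref{sec:end} concludes. The appendix contains the proofs.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

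The setting is that of~\cite{cai}. Agent $i\in\{1,\dots,N\}$ has a decision $u_i\in\mathbb R^{n_u}$, a state $x_i\in\mathbb R^{n_x}$, and an exogenous input $d_i$. The stacked vectors are $u$, $x$, and $d$. We use the Euclidean norm for vectors and the spectral norm for matrices, and $[y]_i$ is the block of $y$ that belongs to agent $i$.

\subsection{Network Distribution Dynamics}

For $\alpha\in(0,1)$ and $f=\operatorname{col}_i\bigl(f_i(x_i,u_i,d_i)\bigr)$, the state obeys
\begin{equation}\label{eq:dyn}
\begin{aligned}
x_{k+1}&=f_A(x_k,u_k,d)\\
&:=\alpha Ax_k+(1-\alpha)f(x_k,u_k,d).
\end{aligned}
\end{equation}
The pair $(x_0,d)$ is random, and $d$ is constant in time. Once the decisions are fixed, $x_k$ is a function of $(x_0,d)$. We write $\E_{(x_0,d)}$ for integration over this pair with the decisions held fixed. The closed neighborhood of agent $i$ is $\mathcal S_i:=\{i\}\cup\{j:A_{ij}\ne0\}$.

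\subsection{Problem Formulation}

\begin{assumption}\label{as:dyn}
The matrix $A$ is nonnegative, doubly stochastic, and symmetric (the network is undirected). The map $f$ is $C^1$, with Lipschitz constants $L_f^x<1$, $L_f^u$, $L_f^d$ in $x$, $u$, $d$. Its Jacobians $\nabla_xf$ and $\nabla_uf$ have Lipschitz constants $M_f^x$ and $M_f^u$ in $(x,d)$. The unique fixed point $h_A(u,d)$ of $f_A(\cdot,u,d)$ is $C^1$.
\end{assumption}

A doubly stochastic matrix has norm one. Hence $f_A$ is a contraction in $x$ with factor $\rho:=\alpha+(1-\alpha)L_f^x<1$. With $\Phi(u,x):=\sum_i\Phi_i(u_i,x_i)$, the agents seek to minimize
\begin{equation}
\tP(u):=\E_d\bigl[\Phi(u,h_A(u,d))\bigr].
\end{equation}

\begin{assumption}\label{as:obj}
The function $\tP$ is well defined and bounded below, and $\nabla\tP$ is $L$-Lipschitz. The function $\Phi$ is differentiable, and $\Phi$, $\nabla_u\Phi$, $\nabla_x\Phi$ have Lipschitz constants $L_\Phi^x$, $M_\Phi^u$, $M_\Phi^x$ in $x$.
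\end{assumption}

\begin{assumption}\label{as:lip}
The map $u\mapsto\Phi(u,h_A(u,d))$ is $L_\Phi^u(d)$-Lipschitz, where $\Lambda:=\E_d[L_\Phi^u(d)]<\infty$.
\end{assumption}

In~\cite{cai}, Assumption~\ref{as:lip} serves only to differentiate under the expectation. It also makes $\tP$ itself $\Lambda$-Lipschitz, so that
\begin{equation}\label{eq:key}
\|\nabla\tP(u)\|\le\Lambda\quad\text{for all }u.
\end{equation}
Our proof rests on~\eqref{eq:key}. Sampled gradients may still be unbounded away from steady state, as the scalar example $f=u$, $\Phi=(x-u)\sin u$ shows. We measure the distance from steady state by the tracking error
\begin{equation}
V_k:=\E_{(x_0,d)}\bigl[\|x_k-h_A(u_k,d)\|\bigr],
\end{equation}
which is random through the decisions. As in~\cite{cai}, $u_0=0$ and $V_0<\infty$.

\section{The D-NAD Gradient Algorithm}\label{sec:alg}

At a point $(x,u,d)$, put $H:=\nabla_xf_A$, $B:=\nabla_uf_A$, and $q:=\nabla_x\Phi$. The matrix $B$ is block diagonal, and
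\begin{equation}\label{eq:norms}
\|H\|\le\rho,\quad\|B\|\le(1-\alpha)L_f^u,\quad\|q\|\le L_\Phi^x.
\end{equation}
An agent with full knowledge of the network would use the centralized gradient
\begin{equation}\label{eq:G}
G(x,u,d):=\nabla_u\Phi+B^\top(I-H)^{-\top}q.
\end{equation}

\subsection{D-NAD Algorithm}

Let $\widetilde A_i$ arise from $A$ by zeroing each off-diagonal entry whose row or column belongs to an agent outside $\mathcal S_i$, and then resetting the diagonal so that every row sums to one. Put $\widetilde H_i:=\alpha\widetilde A_i+(1-\alpha)\nabla_xf$. For a Neumann order $R\ge1$, the distributed gradient $G^R$ has blocks
\begin{equation}\label{eq:GR}
[G^R]_i:=\nabla_{u_i}\Phi_i+B_{ii}^\top\sum_{r=0}^R\bigl[(\widetilde H_i^r)^\top q\bigr]_i.
\end{equation}
Since $\widetilde H_i$ does not couple $\mathcal S_i$ to its complement, \eqref{eq:GR} is exactly the neighborhood computation of \cite[Algorithm~1]{cai}.

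Let $\mathcal F_{k-1}$ be the history before iteration $k$, which determines $u_0,\dots,u_k$, and let $\E_k:=\E[\,\cdot\mid\mathcal F_{k-1}]$. Given this history, the algorithm draws $\Nmb$ independent samples $(x_k^m,d^m)$ from the law of $(x_k,d)$ under $\E_{(x_0,d)}$. This is the sampling model used in \cite[Lemma~4 and (A.12)]{cai}. The update is
\begin{equation}\label{eq:update}
u_{k+1}=u_k-\eta g_k,\quad
g_k:=\frac1{\Nmb}\sum_{m}G^R(x_k^m,u_k,d^m).
\end{equation}
We denote by $\widehat g_k$ the same average with $G$ in place of $G^R$, and set
\[
\bar g_k:=\E_k[\widehat g_k],\qquad e_k:=\widehat g_k-g_k.
\]

\subsection{Approximation Error and Convergence Analysis}

All averages over the horizon $T$ are expressed through one inner product on random sequences,
\[
\langle y,z\rangle_T:=\frac1T\sum_{k=0}^{T-1}\E\langle y_k,z_k\rangle,\qquad
\|z\|_T^2:=\langle z,z\rangle_T.
\]
Let $\gamma_k$ be the largest of the norms $\|H\|,\|\widetilde H_1\|,\dots,\|\widetilde H_N\|$ over the $k$-th mini-batch. Each $\widetilde A_i$ is symmetric and stochastic, so $\gamma_k\le\rho$. Following~\cite{cai}, define
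\begin{gather*}
C_0:=\bigl((1-\alpha)L_f^uL_\Phi^x\bigr)^2,\qquad
\Delta_A:=\sum_i\|A-\widetilde A_i\|^2,\\
\Bo:=\Bigl\|\frac{\gamma^{R+1}}{1-\gamma}\Bigr\|_T^2,\qquad
\Bt:=\alpha^2\Delta_A\Bigl\|\sum_{r=2}^Rr\gamma^{r-1}\Bigr\|_T^2,
\end{gather*}
where functions of the sequence $\gamma=(\gamma_k)$ are taken termwise.

\begin{lemma}[Approximation error]\label{lem:appr}
Under Assumptions~\ref{as:dyn} and~\ref{as:obj}, each $e_k$ is a bounded random vector, and
\[
\|e\|_T^2\le C_0\bigl(\sqrt{\Bo}+\sqrt{\Bt}\bigr)^2\le2C_0\bigl(\Bo+\Bt\bigr).
\]
\end{lemma}

Lemma~\ref{lem:appr} merges \cite[Theorems~1 and~2]{cai}. The term $\Bo$ accounts for truncating the Neumann series, and $\Bt$ for replacing $A$ by $\widetilde A_i$. The last assumption concerns the sampling noise.

\begin{assumption}\label{as:var}
There are $M,M_V\ge0$ such that, for all $k$ and $m$,
\[
\E_k\|G(x_k^m,u_k,d^m)-\bar g_k\|^2\le M+M_V\|\bar g_k\|^2.
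\]
\end{assumption}

Put $\sigma:=\sqrt{M/\Nmb}$ and $\nu:=\sqrt{1+M_V/\Nmb}$. Since the samples are conditionally independent, Assumption~\ref{as:var} gives
\begin{equation}\label{eq:moment}
\E_k\|\widehat g_k\|^2\le\sigma^2+\nu^2\|\bar g_k\|^2.
\end{equation}

\begin{theorem}[Convergence of D-NAD]\label{thm:main}
Under Assumptions~\ref{as:dyn}--\ref{as:var}, fix any $\eta_0>0$ and let $\eta=\eta_0/\sqrt T$. For all $T\ge1$ and $R\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla\tP(u_k)\|^2
\le\frac C{\sqrt T}+C_0\bigl(\sqrt{\Bo}+\sqrt{\Bt}\bigr)^2,
\end{equation}
where $C$, given in~\eqref{eq:C}, does not involve $T$, $R$, or $\Delta_A$. In particular, the left-hand side is $\mathcal O(1/\sqrt T+\Bo+\Bt)$.
\end{theorem}

For sufficiently small $\eta_0$, the last assertion is \cite[Theorem~3]{cai}. The idea of our proof is that, by~\eqref{eq:key}, the updates have size $\mathcal O(1+\|V\|_T)$ whether or not the algorithm makes progress. Contraction then gives $\|V\|_T=\mathcal O(1/\sqrt T)$. From that point on, D-NAD is ordinary stochastic gradient descent with a bias of known size.

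\section{A Scalar Case Study}\label{sec:case}

We show that the coefficient $C_0$ in~\eqref{eq:main} cannot be lowered. Take one agent with $A=1$, $x_0=0$, and
\[
f(x,u,d)=u,\qquad\Phi(u,x)=x-u-\cos u.
\]
Then $h_A=u$ and $\tP=-\cos u$. All assumptions hold, with $L_f^u=L_\Phi^x=\Lambda=1$ and $M=M_V=0$. Put $\delta:=\alpha^{R+1}$. We have $\gamma_k=\alpha$, $\Bt=0$, $C_0\Bo=\delta^2$, and $g_k=\sin u_k-\delta$.

For $\eta\le1$, the update map is nondecreasing, sends $0$ to $\eta\delta$, and fixes $\arcsin\delta$. Hence $0\le u_k\le\arcsin\delta$. Jensen's inequality and summation of the updates give
\[
\frac1T\sum_{k=0}^{T-1}\sin^2u_k
\ge\Bigl(\delta-\frac{u_T}{\eta T}\Bigr)^2
=C_0\Bo-\mathcal O\Bigl(\frac1{\sqrt T}\Bigr).
\]
Both sides of~\eqref{eq:main} therefore tend to $\delta^2$ as $T\to\infty$.

\section{Conclusion}\label{sec:end}

We proved the D-NAD stationarity guarantee by treating tracking and descent one after the other. The separation is possible because the assumptions of~\cite{cai} bound the steady-state gradient. Natural next questions are i) whether the same separation works for projected updates, and ii) whether $\Delta_A$ can be replaced by a quantity that does not grow with the network.

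\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Lemma~\ref{lem:appr}}

\begin{proof}
Fix a sample of the $k$-th mini-batch and expand $(I-H)^{-1}=\sum_{r\ge0}H^r$ in~\eqref{eq:G}. The matrices $H$ and $\widetilde H_i$ have the same $i$-th block column, so the terms $r=0,1$ agree with those of~\eqref{eq:GR}. Thus
\[
G-G^R=B^\top\Bigl(\sum_{r>R}(H^r)^\top q
+\sum_{r=2}^R\operatorname{col}_i\bigl[(H^r-\widetilde H_i^r)^\top q\bigr]_i\Bigr).
\]
Replacing the $r$ factors one at a time gives $\|H^r-\widetilde H_i^r\|\le r\gamma_k^{r-1}\alpha\|A-\widetilde A_i\|$. Using~\eqref{eq:norms} and averaging over the mini-batch, we get
\[
\|e_k\|\le\sqrt{C_0}\Bigl(\frac{\gamma_k^{R+1}}{1-\gamma_k}
+\alpha\sqrt{\Delta_A}\sum_{r=2}^Rr\gamma_k^{r-1}\Bigr).
\]
This is bounded because $\gamma_k\le\rho$. The triangle inequality for $\|\cdot\|_T$ completes the proof.
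\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first verify two one-step estimates, which also appear as (A.12) and (A.14) in~\cite{cai}. Let $L_h:=L_f^u/(1-L_f^x)$ and
\[
L_G:=M_\Phi^u+\frac{L_f^uM_\Phi^x+L_\Phi^xM_f^u}{1-L_f^x}
+\frac{L_\Phi^xL_f^uM_f^x}{(1-L_f^x)^2}.
\]

\begin{lemma}[One-step estimates]\label{lem:step}
Under Assumptions~\ref{as:dyn}--\ref{as:lip},
\begin{align}
\|\bar g_k-\nabla\tP(u_k)\|&\le L_GV_k,\label{eq:bias}\\
V_{k+1}&\le\rho V_k+\eta L_h\|g_k\|.\label{eq:track}
\end{align}
\end{lemma}

\begin{proof}
Differentiating $h_A=f_A(h_A,u,d)$ gives $\nabla_uh_A=(I-H)^{-1}B$ at $x=h_A$. By the chain rule and dominated convergence (Assumption~\ref{as:lip}),
\[
\bar g_k-\nabla\tP(u_k)
=\E_{(x_0,d)}\bigl[G(x_k,u_k,d)-G(h_A(u_k,d),u_k,d)\bigr].
\]
The factors $B$, $(I-H)^{-1}$, $q$ in~\eqref{eq:G} are bounded by $(1-\alpha)L_f^u$, $(1-\rho)^{-1}$, $L_\Phi^x$. They are Lipschitz in $x$ with constants $(1-\alpha)M_f^u$, $(1-\alpha)M_f^x(1-\rho)^{-2}$, $M_\Phi^x$, the second by the identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$. Since $1-\rho=(1-\alpha)(1-L_f^x)$, the map $G$ is $L_G$-Lipschitz in $x$, which proves~\eqref{eq:bias}.

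The same bounds give $\|\nabla_uh_A\|\le L_h$. Hence, by contraction,
\[
\|x_{k+1}-h_A(u_{k+1},d)\|
\le\rho\|x_k-h_A(u_k,d)\|+\eta L_h\|g_k\|.
\]
Integrating over $(x_0,d)$ proves~\eqref{eq:track}.
\end{proof}

All sequences below are square integrable. Indeed, $V_0$ is a constant, $e_k$ is bounded, and if $V_k$ is square integrable, then so are $\bar g_k$, $\widehat g_k$, $g_k$, and $V_{k+1}$, by \eqref{eq:key}, \eqref{eq:bias}, \eqref{eq:moment}, and~\eqref{eq:track}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $z_k:=\nabla\tP(u_k)$ and $D:=\tP(u_0)-\inf\tP$, and set
\begin{equation}\label{eq:C}
\begin{gathered}
a:=\sigma+(\nu+1)\Lambda,\qquad
K:=\frac{2(V_0+\eta_0L_ha)}{1-\rho},\\
C:=2\Lambda L_GK+2D/\eta_0+L\eta_0(a+\nu L_GK)^2.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:appr}, it suffices to show that
\begin{equation}\label{eq:goal}
\|z\|_T^2\le\|e\|_T^2+C/\sqrt T.
\end{equation}
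Since $\|z\|_T\le\Lambda$ by~\eqref{eq:key}, this is immediate if $\|e\|_T>\Lambda$. It is also immediate if $2\eta\nu L_GL_h>1-\rho$, because then $\Lambda\le L_GK/\sqrt T$. We may therefore assume
\[
\|e\|_T\le\Lambda,\qquad\eta\nu L_GL_h\le(1-\rho)/2.
\]

\emph{Step 1: Tracking.} By~\eqref{eq:moment}, $\|\widehat g\|_T\le\sigma+\nu\|\bar g\|_T$. With $g=\widehat g-e$ and~\eqref{eq:bias}, this gives
\begin{equation}\label{eq:size}
\begin{aligned}
\|g\|_T&\le\sigma+\nu\bigl(\|z\|_T+L_G\|V\|_T\bigr)+\|e\|_T\\
&\le a+\nu L_G\|V\|_T.
\end{aligned}
\end{equation}
Delaying a sequence by one step, with a zero in front, does not increase its norm. Hence~\eqref{eq:track} gives
\begin{equation}\label{eq:lag}
\|V\|_T\le V_0/\sqrt T+\rho\|V\|_T+\eta L_h\|g\|_T.
\end{equation}
Insert~\eqref{eq:size} into~\eqref{eq:lag}. The coefficient of $\|V\|_T$ on the right is at most $(1+\rho)/2$, so
\begin{equation}\label{eq:apriori}
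\|V\|_T\le K/\sqrt T,\qquad\|g\|_T\le a+\nu L_GK.
\end{equation}

\emph{Step 2: Descent.} Smoothness gives $\tP(u_{k+1})\le\tP(u_k)-\eta\langle z_k,g_k\rangle+\frac{L\eta^2}2\|g_k\|^2$. Summing over $k$ and taking expectations, we obtain $\langle z,g\rangle_T\le\frac D{\eta T}+\frac{L\eta}2\|g\|_T^2$. Since $z_k$ is $\mathcal F_{k-1}$-measurable, $\langle z,\bar g\rangle_T=\langle z,\widehat g\rangle_T=\langle z,e+g\rangle_T$. Therefore, by Cauchy--Schwarz and~\eqref{eq:bias},
\begin{equation}\label{eq:descent}
\begin{aligned}
\|z\|_T^2&=\langle z,e\rangle_T+\langle z,z-\bar g\rangle_T+\langle z,g\rangle_T\\
&\le\|z\|_T\|e\|_T+L_G\|z\|_T\|V\|_T
+\tfrac D{\eta T}+\tfrac{L\eta}2\|g\|_T^2.
\end{aligned}
\end{equation}
The first term is at most $\frac12\|z\|_T^2+\frac12\|e\|_T^2$. By~\eqref{eq:apriori} and $\|z\|_T\le\Lambda$, the other three sum to at most $C/(2\sqrt T)$. This proves~\eqref{eq:goal}.
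\end{proof}

\subsection{Remarks on the Statement}

The proof is complete. The following remarks only compare its scope with that of~\cite{cai}.

\emph{Dependence on $\Lambda$.} Our constant $C$ involves $\Lambda$, whereas the constants in the proof in~\cite{cai} do not. In the step-size range of \cite[(A.21)]{cai}, our inequalities also give constants free of $\Lambda$. That range implies $\eta_0L\nu^2\le\frac14$ and $\eta_0\nu L_GL_h\le\frac{1-\rho}6$. The first line of~\eqref{eq:size}, \eqref{eq:lag}, and~\eqref{eq:descent} hold without the two reductions made before Step~1, and~\eqref{eq:descent} implies
\[
\|z\|_T\le\|e\|_T+L_G\|V\|_T+\sqrt{\tfrac D{\eta T}}+\sqrt{\tfrac{L\eta}2}\,\|g\|_T.
\]
Insert this and~\eqref{eq:lag} into the first line of~\eqref{eq:size}. The coefficient of $\|g\|_T$ on the right is at most $\frac13+\frac1{\sqrt8}<1$. Hence $\|g\|_T=\mathcal O(1+\|e\|_T)$, and then $\|z\|_T^2=\mathcal O(1/\sqrt T+\|e\|_T^2)$, with constants independent of $\Lambda$.

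\emph{Symmetry.} We have read ``undirected'' as $A=A^\top$, which is what justifies the bound $\|\widetilde H_i\|\le\rho$ used in~\cite{cai}. If only the neighbor relation is symmetric, $\gamma_k$ may reach or exceed one. This affects only the Neumann tail in Lemma~\ref{lem:appr}. For such $\gamma_k$,
\[
\sum_{r>R}\|H\|^r\le\frac1{1-\rho}\le\frac1{1-\rho}\cdot\frac{\gamma_k^{R+1}}{|1-\gamma_k|},
\]
with the convention $1/0=\infty$. Thus $e_k$ remains bounded, and Lemma~\ref{lem:appr} and Theorem~\ref{thm:main} hold with $C_0/(1-\rho)^2$ in place of $C_0$.

\end{document}
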